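# When Partial AUC Meets Log-Concavity: Global Optimality against Neural Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for partial AUC (pAUC) maximization with non-linear models are guaranteed to reach only stationary points of a surrogate. We give a polynomial-time approximation scheme for the true pAUC. The negative class may be any log-concave distribution on $\mathbb R^d$, and the positive class is arbitrary. Fix an accuracy $\epsilon$ and a network size. For the window FPR $\le\beta$, TPR $\ge1-\alpha$, our algorithm runs in time polynomial in $d$, $1/\alpha$ and $1/\beta$. It returns a scorer whose normalized pAUC is at least that of every ReLU network of that size, minus $\epsilon$. The proof rests on a new algorithmic decomposition of the distributionally robust optimization (DRO) uncertainty set around a log-concave law. It also yields agnostic learning of any function of a fixed number of halfspaces to error $(1+\epsilon)\mathrm{OPT}+\eta$, in time polynomial in $d/\eta$, under every log-concave marginal.

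## 1. Introduction

A screening test is useful only when its false positive rate (FPR) is small and its true positive rate (TPR) is large. One-way pAUC (OPAUC) measures the ROC curve on FPR $\le\beta$. Two-way pAUC (TPAUC) also requires TPR $\ge1-\alpha$. Zhu, Li, Wang, Wu and Yang (2022) expressed surrogates of both through DRO, and showed that stochastic gradient methods reach nearly stationary points of them.

That guarantee does not say how good the resulting ROC curve is. A stationary point need not minimize the surrogate, and a minimizer need not maximize pAUC. Global guarantees need an assumption, since distribution-free agnostic learning is believed to be hard even for halfspaces (Daniely, 2016). It is natural to place the assumption on the negatives: healthy subjects may form a regular population, while diseased ones are rare and heterogeneous.

Classical agnostic learners do not settle this case. Normalized pAUC needs the FPR to accuracy $\epsilon\beta$, and their exponents grow with the inverse accuracy. DRO shows where the difficulty lies: pAUC is the AUC against the worst reweighting $\mu\le P_-/\beta$ of the negatives. Such a reweighting can destroy both the light tails and the anti-concentration that those learners use.

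We show how to recover both at polynomial cost. Our contributions are as follows.

- We decompose any distribution $\mu\le e^LQ$, with $Q$ log-concave, into $(de^L)^{O(1)}$ pieces that on average look log-concave in each fixed direction (Lemmas 1 and 2). Only $\mu$ and $Q$ need to be sampled.
- We obtain an approximation scheme for true OPAUC and TPAUC against all ReLU networks of a fixed size, with arbitrary weights. Against sigmoid networks of unlimited width, our scorer's pAUC loss is at most the global minimum of the exact surrogate of Zhu et al., plus $\epsilon$ (Theorem 3).
- We obtain a $(1+\epsilon)$-approximation for agnostic learning of functions of halfspaces under all log-concave marginals (Corollary 1).

To our knowledge, neither approximation scheme was known for general log-concave distributions. The results concern computational complexity. The exponents are large and not explicit, and the output scorer is not itself a small network.

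## 2. Related Work

For linear models, Narasimhan and Agarwal (2017) minimize convex upper bounds on the pAUC loss. For non-linear models, the stationarity guarantees of Zhu et al. (2022) were extended and improved by Hu et al. (2023), Zhou et al. (2025) and Chen et al. (2025). These papers do not bound the gap to the best true pAUC.

Under log-concave marginals, halfspaces and functions of halfspaces are agnostically learnable to any constant additive error (Kalai et al., 2008; Klivans and Meka, 2013). Chandrasekaran et al. (2024) prove related results in smoothed models. For multiplicative error, Awasthi et al. (2017) achieve a constant factor for one origin-centered halfspace under isotropic log-concave marginals. Daniely (2015) achieves $1+\epsilon$ under the uniform distribution on the sphere.

The closest recent results use a Gaussian reference measure. Diakonikolas et al. (2025) reach error $m\tilde O(\mathrm{OPT})+\eta$ for intersections of $m$ halfspaces. Diakonikolas, Iakovidis, Kane and Ma (2026) reach $(1+\epsilon)\mathrm{OPT}+\eta$ for functions of halfspaces under Gaussian-smooth distributions. The preprint arXiv:2612.46328 gives a proper scheme for one general halfspace under the Gaussian. Our reference measure is an arbitrary log-concave law, known only through samples.

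Several tools are borrowed:

- Decomposition by Gaussian observations is stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).
- Measuring a coupling by the top eigenvalue of its displacement matrix follows Paty and Cuturi (2019).
- Moment matching as a certificate follows Gollakota et al. (2023).
- The passage from a tester to a learner follows Vadhan (2017) and Kothari and Livni (2018).
- Our outer loop is logistic boosting (Friedman et al., 2000), analyzed in the spirit of omniprediction (Gopalan et al., 2022).

## 3. Preliminaries

We write $\mu(f)=\int f\,d\mu$, and $\mu_E$ for $\mu$ conditioned on $E$. A *test* is a measurable map $T:\mathbb R^d\to[0,1]$. Its FPR is $P_-(T)$ and its TPR is $P_+(T)$, where $P_\pm$ are the class distributions. Let $\mathcal T_m$ be the set of $\{0,1\}$-valued functions of at most $m$ affine halfspaces, open or closed. A *slab* of half-width $b$ is a set $\{x:|\langle w,x\rangle-t|\le b\}$ with $|w|=1$.

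**pAUC and its surrogate.** A *threshold test* of a scorer $h$ is $\mathbb I(h>t)+c\,\mathbb I(h=t)$, with $t\in[-\infty,\infty]$ and $c\in[0,1]$. Let $\mathrm{ROC}_h(u)$ be the supremum of the TPR over threshold tests with FPR at most $u$. For $\alpha,\beta\in(0,1]$, define
$$\mathrm{pAUC}(h)=\frac1{\alpha\beta}\int_0^\beta\big(\mathrm{ROC}_h(u)-1+\alpha\big)_+\,du\in[0,1].$$
This is normalized TPAUC, and $\alpha=1$ gives OPAUC.

Let $\ell\ge0$ be continuous and non-increasing, with $\ell(0)=1$. The exact surrogate of Zhu et al. is $F_\ell(h)=\mathbb E\,\ell(U-V)$. Here $U$ is drawn from the lowest $\alpha$-fraction of positive scores, and $V$ independently from the highest $\beta$-fraction of negative scores.

**Assumption 1.** $P_-\le\Gamma Q$ for a known $\Gamma\ge1$ and a distribution $Q$ with a log-concave density. The algorithm can sample from $P_+$, $P_-$ and $Q$.

There are two main cases. Either $Q=P_-$ and the positives are arbitrary, or $Q$ is the feature marginal and the labels are arbitrary.

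**Log-concave distributions.** Log-concavity is preserved by affine maps, by conditioning on convex sets, and by log-concave reweighting. We use three further results.

- **(F1)** A real log-concave variable $Y$ of variance 1 has density at most 1, and $\Pr(|Y-\mathbb EY|\ge s)\le e^{1-s}$ (Lovász and Vempala, 2007).
- **(F2)** Suppose $Q'$ has density $e^{-V}$, with $V(x)-x^\top\Theta x/2$ convex and $\Theta\succ0$. Then every $\mu$ has a coupling $(x,z)$ with $Q'$ such that $\mathbb E(x-z)^\top\Theta(x-z)\le2\,\mathrm{KL}(\mu\|Q')$. This is Talagrand's transport inequality (Otto and Villani, 2000; Bobkov and Ledoux, 2000).
- **(F3)** There is a universal $C_1\ge1$ such that every log-concave density on $\mathbb R^n$ with covariance $\succeq I$ is at most $C_1^n$. This is the slicing theorem (Klartag and Lehec, 2025).

A law is in *standard position* if its mean has norm at most 1 and its covariance lies between $I$ and $4I$. For a log-concave law, empirical moments give such coordinates from $\mathrm{poly}(d)$ samples. Put $C_0=5000$. A pair $(\mu,Q)$ of probability measures is *$L$-tame* if $Q$ is log-concave and in standard position, $\mu\le e^LQ$, and $\mathbb E_\mu xx^\top\preceq C_0I$.

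**Pseudo-expectations.** For even $k$, a degree-$k$ pseudo-expectation $\tilde{\mathbb E}$ is a linear functional on polynomials in $z\in\mathbb R^d$ of degree at most $k$. It satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le k/2$. These are semidefinite constraints of size $d^{O(k)}$.

**Conventions.** We take $d\ge2$ and $L\ge1$, and count real arithmetic operations. Constants may depend on $m$ and on accuracy parameters. They never depend on $d,L,\alpha,\beta,\Gamma$ or the distributions. In Section 4, *polynomial* means at most $(de^L)^C$ for a constant $C$.

Each estimate we use concerns a mean with polynomial variance, or the masses of a class of sets of VC dimension $O(d)$. Inverse-polynomial accuracy always suffices. The total failure probability can therefore be made at most $\zeta$, at a cost factor $\mathrm{poly}(1/\zeta)$. We call this "with high probability" and argue on the event that the estimates are accurate.

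## 4. DRO Meets Log-Concavity

This section shows that a member of the uncertainty set $\{\mu:\mu\le e^LQ\}$ can be efficiently distinguished from any distribution that differs from it on $\mathcal T_m$.

### 4.1 Matching a reweighted sample to log-concave pieces

Suppose we observe $x$ through Gaussian noise with precision matrix $\Theta$. If $\operatorname{tr}\Theta=O(L)$, this observation can be simulated with $e^{O(L)}$ outcomes. Given the outcome, $Q$ becomes strongly log-concave. By (F2), $\mu$ can then be moved onto it with a displacement matrix $J$ satisfying $\langle J,\Theta\rangle=O(L)$.

The last bound does not grow with $\Theta$. So $J$ is small in the directions favored by $\Theta$, once $\operatorname{tr}\Theta$ is a large multiple of $L$. Choosing $\Theta$ by online learning makes the average of $J$ small in *all* directions. We cannot compute the transport, but a semidefinite relaxation of it is enough.

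Given constants $\delta,\eta\in(0,1)$ and an even $k$, set
$$\lambda=\frac{8(L+3/\delta)}{\delta},\quad \Lambda=\frac{2\lambda}{\eta},\quad K=\frac{2C_0\Lambda}{\delta},\quad N=\Big\lceil\frac{2e^K}{\delta}\Big\rceil,$$
$$L'=\log\frac{3Ne^L}{\delta},\qquad \omega=\eta\,(4\sqrt d\,e^{L'})^{-k}.$$
Thus $L'=O(L)$. Let $n_0\ge2N/\delta$ be a sufficiently large polynomial. Put $n_b=\lceil2N/\delta\rceil n_0$ and $n_1=2d^2n_b$.

> **Algorithm 1: MATCH**
>
> The input is two lists of $n_1$ points. Set $A_1=I/d$. For $t=1,\dots,2d^2$, take the next $n_b$ points of each list and do the following.
>
> 1. Put $\Theta=\Lambda(A_t+I/d)$ and draw $y_1,\dots,y_N\sim\mathcal N(0,\Theta)$ independently. Define
> $$a_j(x)=e^{\langle y_j,x\rangle-x^\top\Theta x/2-K}\;\mathbb I\big(x^\top\Theta x\le K,\ \langle y_j,x\rangle\le K\big).$$
> Put $q_j=Q(a_j)$ and $Q_j=a_jQ/q_j$.
> 2. For each point $x$, toss independent coins with biases $a_1(x),\dots,a_N(x)$. Assign $x$ to the first piece $j$ whose coin succeeds.
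> 3. Estimate each $q_j$ within $e^{-L'}$, and drop the pieces whose estimate is below $2e^{-L'}$. For the others, estimate the moments of $Q_j$ of degree at most $k$ within $\omega/4$.
> 4. In each remaining piece, form as many *groups* as possible in list order. A group has $n_0$ points from each list. Discard all other points.
> 5. Seek a degree-$k$ pseudo-expectation $\tilde{\mathbb E}_i$ for each grouped point $x_i$, subject to two constraints. In each list of each group, the averaged pseudo-moments must be within $3\omega/4$ of the estimates. Also $\langle J_t,\Theta\rangle\le\lambda$, where
> $$J_t=\frac1{n_b}\sum_i\tilde{\mathbb E}_i(z-x_i)(z-x_i)^\top.$$
> If no solution is found, discard the batch and set $J_t=0$.
> 6. Let $A_{t+1}$ be the Frobenius projection of $A_t+2J_t/(d^2\eta)$ onto $\{A\succeq0:\operatorname{tr}A=1\}$.

**Lemma 1.** *Let $Q$ be log-concave and in standard position. MATCH runs in polynomial time. For every input, with high probability, each surviving group has a log-concave law $Q'\le e^{L'}Q$, with mean $c$, and the following hold.*

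*(a) In each list of the group, $|\operatorname{avg}_i\tilde{\mathbb E}_if-Q'(f)|\le\eta$ for every product $f$ of at most $k$ factors of the form $\langle u,z-c\rangle$ with $|u|=1$.*

*(b) Summing over all surviving points, $\sum_i\tilde{\mathbb E}_i(z-x_i)(z-x_i)^\top\preceq\eta n_1I$.*

*Moreover, if $(\mu,Q)$ is $L$-tame and both lists are i.i.d. from $\mu$, the expected discarded fraction is at most $7\delta$.*

Properties (a) and (b) control every low-dimensional view of the data. Take unit vectors $w_1,\dots,w_m$ and a scale $s\in(0,1]$. For a group with law $Q'$, let $s_l$ be the larger of $s$ and the standard deviation of $\langle w_l,\cdot\rangle$ under $Q'$. The group is *$\rho$-faithful* if, after the map
$$x\mapsto\big(\langle w_l,x-c\rangle/s_l\big)_{l\le m},\tag{1}$$
the empirical law of each of its lists is within Prokhorov distance $\rho$ of the image of $Q'$.

**Lemma 2.** *For all $m$ and all $\rho,s\in(0,1]$, there are $k$ and $\eta$ with the following property. Whenever (a) and (b) hold, for every choice of $w_1,\dots,w_m$, the groups that are not $\rho$-faithful contain at most $\rho n_1$ points of each list.*

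### 4.2 Removing thin slabs

Lemma 2 sees nothing below the scale $s$, but $\mu$ may place much of its mass very close to a decision boundary. We therefore find heavy thin slabs and rescale inside them.

**Lemma 3.** *For every $p\in(0,1/4]$ there are a constant $\tau\in(0,1)$ and a polynomial-time procedure with the following behavior on $L$-tame pairs, with high probability. Any slab it returns has half-width $p^2/200$ and $\mu$-mass at least $p$. If it returns none, every slab of half-width $\tau$ has $\mu$-mass less than $2p$.*

**Lemma 4.** *Fix $p,\delta\in(0,1/4]$. Given samples from a log-concave $Q$ and from $\mu\le e^LQ$, one can compute in polynomial time, with high probability, a partition of $\mathbb R^d$ into convex cells marked light or regular. The light cells have total $\mu$-mass at most $\delta$.*

*For some $L_1=O(L)$, each regular cell $E$ satisfies $\mu(E),Q(E)\ge e^{-L_1}$. It has known affine coordinates in which $(\mu_E,Q_E)$ is $L_1$-tame and every slab of half-width $\tau$ has $\mu_E$-mass less than $2p$.*

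### 4.3 A distinguisher for the whole uncertainty set

**Theorem 1.** *Fix $m$ and $\delta\in(0,1)$. Let $Q$ be log-concave, let $\mu\le e^LQ$ be a probability measure, and let $\nu$ be any probability measure. From samples of all three, one can compute in polynomial time a function $\psi:\mathbb R^d\to\{0,1\}$ that can be evaluated in polynomial time. With high probability,*
$$\exists\,T\in\mathcal T_m:\ |\nu(T)-\mu(T)|\ge\delta\quad\Longrightarrow\quad\nu(\psi)-\mu(\psi)\ge\gamma,$$
*where $\gamma=(de^L)^{-C(m,\delta)}\le\delta$.*

**Remark:** The proof builds a two-sample tester that is sound on arbitrary point sets. This is why no assumption on $\nu$, and hence none on the positive class, is needed.

## 5. Global Optimality for OPAUC and TPAUC

Let $\sigma(s)=1/(1+e^{-s})$. A scorer $H$ defines the finite measures
$$\nu=\sigma(-H)P_+/\alpha,\qquad \mu=\sigma(H)P_-/\beta.$$
These are soft versions of the hard selection weights in the exact DRO formulation. Write $R=\nu-\mu$ and $W=\nu(1)+\mu(1)$. Let $\bar\nu,\bar\mu$ be the normalized measures, which can be sampled by rejection.

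Fix $m$ and $\epsilon\in(0,1)$. Put $\delta=\epsilon/25$, $M=1/\alpha+1/\beta$ and $L=\log(3\Gamma/(\beta\delta))$. Take $\gamma$ from Theorem 1, and put $g=\gamma/8$ and $B=\log(8M/(g^2\delta))$. A function $\psi$ *passes* if an estimate of $R(\psi)/W$, accurate to $g/2$, is at least $3g/2$.

> **Algorithm 2: GOPA (global optimization of partial AUC)**
>
> Start from $H=0$ and repeat the following.
>
> 1. Estimate $W$ within $\delta/2$. If the estimate is below $3\delta/2$, return $H$.
> 2. Search for a passing $\psi$ among $\pm\mathbb I(H>t)$ and $\pm\mathbb I(H\ge t)$, for $t\in\mathbb R$.
> 3. If there is none, obtain $\psi$ from Theorem 1 applied to $\bar\mu$ and $\bar\nu$. If it does not pass, return $H$.
> 4. Replace $H$ by $H+g\psi/2$, clipped to $[-B,B]$.

Let $\mathcal C$ be the set of tests that are uniformly within $\delta$ of an average of members of $\mathcal T_m$.

**Theorem 2.** *Under Assumption 1, with probability at least $0.9$, GOPA stops within time $(d\Gamma/(\alpha\beta))^{C(m,\epsilon)}$ and its output has the following property. If some test in $\mathcal C$ has FPR $\le\beta$ and TPR $\ge1-\alpha$, then*
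$$\mathrm{ROC}_H\big(P_-(T)+\epsilon\beta\big)\ \ge\ P_+(T)-\epsilon\alpha\qquad\text{for all }T\in\mathcal C.$$

**Remark:** When $\alpha=1$, the zero test meets the condition. One run then competes at all FPR levels at once, and so serves every OPAUC range $[0,\beta']$ with $\beta'\ge\beta$.

Let $\mathcal R_r$ be the set of feed-forward ReLU networks with at most $r$ hidden units and an affine output. Their depth and weights are arbitrary, and $\mathcal R_0$ consists of the linear scorers. Let $\mathcal S_{D,A}$ be the set of sigmoid networks of depth $D$ and any width in which each unit beyond the first layer has incoming weights of $\ell_1$-norm at most $A$. Biases and first-layer weights are unrestricted.

**Theorem 3 (main result).** *Fix $\epsilon>0$ and $r,D,A,\ell$. There is a constant $C$ such that, under Assumption 1 and for all $\alpha,\beta\in(0,1]$, one can compute a scorer $H$ in time $(d\Gamma/(\alpha\beta))^C$ which satisfies, with probability at least $0.9$,*
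$$\mathrm{pAUC}(H)\ \ge\ \sup_{h\in\mathcal R_r}\mathrm{pAUC}(h)-\epsilon$$
*and*
$$1-\mathrm{pAUC}(H)\ \le\ \inf_{h\in\mathcal S_{D,A}}F_\ell(h)+\epsilon.$$

**Corollary 1.** *Fix $m$ and $\epsilon>0$. Let $(x,y)$ have any distribution whose $x$-marginal has a log-concave density. Let $\mathrm{OPT}$ be the infimum of the classification error over $\mathcal T_m$. For every $\eta\in(0,1)$, a classifier with error at most $(1+\epsilon)\mathrm{OPT}+\eta$ can be found in time $(d/\eta)^{C(m,\epsilon)}$, with probability at least $0.8$.*

**Remark:** The dependence of the exponent on $\epsilon$ appears unavoidable. Taking $\eta=\epsilon$ gives additive error $2\epsilon$. Statistical query algorithms need complexity $d^{\Omega(1/\epsilon^2)}$ for this, even for one halfspace under the Gaussian (Diakonikolas et al., 2021).

## 6. Conclusions

When the negative class is log-concave, the true pAUC of the best small neural network can be matched to any fixed accuracy in polynomial time. This holds for every positive class, and the cost of a narrow window is polynomial in its inverse width. The DRO view is what makes the proof work: it reduces the problem to the structure of bounded reweightings of one log-concave law. Practical exponents and unlabeled mixtures of log-concave laws are not addressed here.

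## A. Proofs

### A.1 Proof of Lemma 1

**Arbitrary inputs.** Each $a_j$ is log-concave with values in $[0,1]$. A retained piece has $q_j\ge e^{-L'}$, so $Q_j$ is log-concave and $Q_j\le e^{L'}Q$. Its mean satisfies $|c|\le e^{L'}\mathbb E_Q|x|\le3\sqrt d\,e^{L'}$.

The coefficients of a product $f$ in (a) therefore have $\ell_1$-norm at most $(\sqrt d+|c|)^k\le\eta/\omega$. The averaged pseudo-moments are within $\omega$ of the moments of $Q_j$. This proves (a).

We have $J_t\succeq0$ and $\langle J_t,A_t+I/d\rangle\le\lambda/\Lambda=\eta/2$. Hence $\langle J_t,A_t\rangle\le\eta/2$ and $\|J_t\|_F\le\operatorname{tr}J_t\le d\eta/2$. The set in step 6 has squared diameter 2. The usual bound for projected gradient ascent, with step $\kappa=2/(d^2\eta)$, gives for every unit $w$
$$\sum_t\langle J_t,ww^\top-A_t\rangle\le\frac1\kappa+\frac\kappa2\cdot2d^2\Big(\frac{d\eta}2\Big)^2=d^2\eta.$$
So $\sum_tJ_t\preceq2d^2\eta I$. Multiplying by $n_b$ gives (b).

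**Inputs drawn from $\mu$.** Condition on the earlier rounds. This fixes $\Theta$, and the current batch is still i.i.d. from $\mu$. We bound each source of discards.

Since $\operatorname{tr}\Theta=2\Lambda$, Markov's inequality gives $\mu(x^\top\Theta x>K)\le\delta$. If $v=x^\top\Theta x\le K$, a Gaussian change of measure gives
$$\mathbb E_{y_j}a_j(x)=e^{-K}\Pr\big(\mathcal N(v,v)\le K\big)\in[e^{-K}/2,\ e^{-K}].$$
Such a point is unassigned with probability at most $\exp(-Ne^{-K}/2)\le\delta$. The same formula gives $\mathbb E\sum_jq_j\le Ne^{-K}\le3/\delta$.

Given the $y_j$, let $\pi_j$ be the probability of assignment to piece $j$, and let $\mu_j$ be the law of a point assigned to it. Then
$$\pi_j\mu_j\le a_j\mu\le e^Lq_jQ_j.\tag{2}$$
A dropped piece has $\pi_j\le3e^{L-L'}=\delta/N$, so step 3 loses an expected fraction at most $\delta$.

In each piece, the counts from the two lists differ by at most $\sqrt{n_b}$ in expectation. Step 4 therefore leaves over at most $N(\sqrt{n_b}+n_0)\le\delta n_b$ points per list in expectation.

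It remains to show that step 5 is usually feasible. By (2) and $\log u\le u$,
$$\sum_j\pi_j\mathrm{KL}(\mu_j\|Q_j)\le\sum_j\pi_j\Big(L+\log\frac{q_j}{\pi_j}\Big)\le L+\sum_jq_j.$$
Each $Q_j$ satisfies the hypothesis of (F2). For a point $x_i$ in piece $j$, draw $z_i$ given $x_i$ from the coupling in (F2), and let $\tilde{\mathbb E}_i$ be evaluation at $z_i$. Counting both lists,
$$\mathbb E\langle J_t,\Theta\rangle\le4(L+3/\delta)=\delta\lambda/2.$$
So $\langle J_t,\Theta\rangle\le\lambda/2$ with probability at least $1-\delta$.

Given the assignments, the $z_i$ in a group are i.i.d. from $Q_j$. By (F1), each monomial of degree at most $k$ has variance at most $e^{L'}(Ck)^{2k}$ under $Q_j$. The batch has at most $\lceil2N/\delta\rceil$ groups, regardless of $n_0$. For a large enough polynomial $n_0$, Chebyshev's inequality puts all empirical moments within $\omega/4$ of the true ones, with probability at least $1-\delta$.

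On these two events the cost and moment constraints hold with slack. Replacing each point mass by a very narrow Gaussian makes the solution strictly feasible. The feasible set is bounded, because the diagonal entries of the moment matrices are non-negative and have bounded averages. The ellipsoid method therefore finds a solution in polynomial time.

The six losses total at most $6\delta$. Inaccurate estimates add at most $\delta$. ∎

### A.2 Proof of Lemma 2

We first prove the following claim.

*Claim.* For every $m$ and $\rho$ there is an even $k$ with this property. Let $Y\in\mathbb R^m$ be centered and log-concave, possibly degenerate, with coordinate variances at most 1. Let $y_i$ be finitely many points, each with a degree-$k$ pseudo-expectation $\tilde{\mathbb E}_i$. Suppose the averaged pseudo-moments of degree at most $k$ are within $1/k$ of the moments of $Y$, and $\operatorname{avg}_i\tilde{\mathbb E}_i|z-y_i|^2\le1/k$. Then the empirical law of the $y_i$ is within Prokhorov distance $\rho$ of the law of $Y$.

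Suppose the claim fails, and take a counterexample $Y_k$ for each even $k$. By (F1), the $Y_k$ have uniformly exponential tails. Along a subsequence they converge weakly, and in all moments, to a vector $Y$ with exponential tails.

Fix $\xi\in\mathbb R^m$, and restrict $\tilde{\mathbb E}_i$ to polynomials in $\langle\xi,z\rangle$. Non-negative univariate polynomials are sums of squares, so the restriction is non-negative on all of them. By the separation theorem, it lies in the closed convex hull of the point evaluations.

Hence there is a real random variable $Z_k$, coupled with a uniformly random index $i$, with two properties. Its first $k$ moments are within $1/k$ of the averaged pseudo-moments of $\langle\xi,z\rangle$. Also,
$$\mathbb E\big(Z_k-\langle\xi,y_i\rangle\big)^2\le(|\xi|^2+1)/k.$$
Each fixed moment of $Z_k$ converges to that of $\langle\xi,Y\rangle$, a variable determined by its moments. So $Z_k$ converges weakly to $\langle\xi,Y\rangle$, and therefore so does $\langle\xi,y_i\rangle$.

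By the Cramér–Wold theorem, the empirical laws converge weakly to the law of $Y$. The $Y_k$ have the same limit, so the Prokhorov distances tend to zero. This contradiction proves the claim.

Now take $\eta=\rho s^k/(km)$, and push each group forward by (1). By (a), its moment errors are at most $\eta s^{-k}\le1/k$. By (b), the pushed-forward costs $\tilde{\mathbb E}_i|z-y_i|^2$ sum to at most $m\eta n_1/s^2\le\rho n_1/k$.

By the claim, each unfaithful group contributes more than $n_0/k$ to this sum. There are thus at most $\rho n_1/n_0$ such groups. ∎

### A.3 Proof of Lemma 3

Put $b=p^2/200$, $c_0=1/(6eC_1)$, $s=c_0b\sqrt p/1000$ and $\tau=ps/4$.

**Procedure.** Run MATCH on two samples from $\mu$, with $7\delta=p/16$. Take $k$ and $\eta$ from Lemma 2 for $m=1$, $\rho=p/8$ and scale $s$.

For each group, compute a positive semidefinite estimate of the covariance of its law $Q'$, within $s^2$ in operator norm. Let $V$ be the span of its eigenvectors with eigenvalue at most $c_0^2/2$. Add an $(s/c_0)$-net of the unit sphere of $V$ to a candidate list. Repeat all of this independently $O(\log(1/\zeta))$ times.

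Next, estimate the $\mu$-masses of all slabs uniformly within $p/4$. Return a slab of half-width $b$ that has a candidate normal and estimated mass at least $5p/4$, if one exists. For each normal, this search is a sort of the projected sample. Any returned slab has mass at least $p$.

**The list is short.** Let $n=\dim V\ge1$. Under $Q'$, every unit direction in $V$ has variance at most $c_0^2$. So the projection of $Q'$ onto $V$ gives mass at least $1/2$ to a ball of radius $c_0\sqrt{2n}$.

This ball has volume at most $(6c_0)^n$. By (F3), its mass under the projection of $Q$ is at most $(6c_0C_1)^n=e^{-n}$. Since $Q'\le e^{L'}Q$, we get $n\le L'+1=O(L)$. A lattice net of size $(C/s)^n$ is therefore polynomial.

**Heavy slabs are found.** Suppose $\{|\langle w,x\rangle-t|\le\tau\}$ has $\mu$-mass at least $2p$. In one run, with probability at least $1/2$, it contains at least $3pn_1/2$ points of the first list, and at most $pn_1/4$ points of that list are discarded. Unfaithful groups hold at most $pn_1/8$ more. So some faithful group has at least a $p$-fraction of its first list in the slab.

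Suppose the law $Q'$ of this group had standard deviation at least $s$ along $w$. Then faithfulness and (F1) would bound that fraction by
$$\rho+2(\tau/s+\rho)=7p/8,$$
a contradiction. So the estimated variance along $w$ is at most $2s^2$, and $\operatorname{dist}(w,V)\le2s/c_0$.

Some candidate $v$ therefore satisfies $|v-w|\le5s/c_0$. Tameness and Markov's inequality give
$$\mu\big(|\langle v-w,x\rangle|>b/2\big)\le\frac{100\,C_0s^2}{c_0^2b^2}=\frac p2.$$
As $\tau\le b/2$, the slab $\{|\langle v,x\rangle-t|\le b\}$ has mass at least $3p/2$. The procedure therefore returns a slab. ∎

### A.4 Proof of Lemma 4

Put $\theta=\frac12e^{-L/(p\delta)}$ and $L_1=L+\log(1/\theta)$. We grow a tree from the cell $\mathbb R^d$.

At a cell $E$, estimate $\mu(E)$ within $\theta/2$, and mark $E$ light if the estimate is below $3\theta/2$. Otherwise $\mu(E)\ge\theta$, $Q(E)\ge e^{-L_1}$ and $\mu_E\le e^{L_1}Q_E$. Both conditional laws can then be sampled in polynomial time. Put $Q_E$ in standard position and try two kinds of split.

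**Tail split.** Estimate $\mathbb E_{\mu_E}xx^\top$ within 1 in operator norm. If the top estimated eigenvalue is at most $C_0-1$, the pair is $L_1$-tame. Otherwise its eigenvector $u$ satisfies $\mathbb E_{\mu_E}\langle u,x\rangle^2>4998$.

In that case $\mu_E(|\langle u,x\rangle|\ge s)\ge2s^{-3}$ for some $s\ge70$, since otherwise the second moment would be at most $70^2+4/70$. So one of the halfspaces $\{\pm\langle u,x\rangle\ge s\}$ has $\mu_E$-mass at least $s^{-3}$.

By (F1), for every $s\ge70$ such a halfspace has $Q_E$-mass at most
$$e^{(3-s)/2}\le s^{-6}/400.$$
Domination gives $s^{-3}\le e^{L_1+(3-s)/2}$, which forces $s\le4L_1$.

Scanning the empirical distribution of $\langle u,x\rangle$ thus finds such a halfspace, with $s\in[70,4L_1]$ and $\mu_E$-mass $\pi\ge s^{-3}/2$. Its $Q_E$-mass is at most $\pi^2/100$. Split $E$ into two cells along its boundary.

**Slab split.** If there is no tail split, apply Lemma 3. If it returns nothing, mark $E$ regular. Otherwise split $E$ into the slab and its two sides. The slab has $\mu_E$-mass $\pi\ge p$. By (F1), its $Q_E$-mass is at most $p^2/100\le\pi^2/100$.

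**Size of the tree.** For a split of $E$, let $G_E$ be the KL divergence between the child probabilities under $\mu_E$ and under $Q_E$. Let $H_E$ be the entropy of the child probabilities under $\mu_E$. For both kinds of split, data processing gives
$$G_E\ge\pi\log(100/\pi)+(1-\pi)\log(1-\pi)\ge\pi\log(30/\pi).$$
A tail split has $H_E\le\pi\log(e/\pi)$. A slab split has $H_E\le\log3$ and $\pi\ge p$. In both cases $H_E\le G_E/p$.

At every stage of the construction, the chain rule gives
$$\sum_{E\text{ split}}\mu(E)\,G_E\le\mathrm{KL}(\mu\|Q)\le L.$$
Each term is at least $\theta\min\{p,(4L_1)^{-3}/2\}$, so the number of splits is polynomial.

By the chain rule for entropy, the final partition has entropy at most $L/p$ under $\mu$. Each light cell has mass at most $2\theta$. Their total mass is therefore at most $(L/p)/\log(1/(2\theta))=\delta$. ∎

### A.5 Proof of Theorem 1

Put $\delta_0=\delta/40$, $p=\delta_0/m$ and $\rho=\delta_0/(10m)$. Compute the partition of Lemma 4 with parameters $p$ and $\delta_0$. Configure MATCH for $L_1$-tame pairs, with expected discarded fraction at most $\delta_0$. Take its $k$ and $\eta$ from Lemma 2 for $m$, $\rho$ and $s=\tau$.

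**The tester.** Let $n$ be a sufficiently large polynomial. Given a list $X$ of $n$ points, draw $X'\sim\mu^n$ and sort both lists into cells. In each regular cell, form as many pairs of blocks as possible in list order, with $n_1$ points from each list. Run MATCH on each pair, in that cell's coordinates. Discard all other points.

Accept if at most $30\delta_0n$ points of $X$ are discarded in total. Make the tester's estimates fail with total probability at most $0.01$.

**Samples from $\mu$ are accepted.** Let $X\sim\mu^n$. Light cells cost an expected fraction at most $\delta_0$. Forming blocks loses at most $\sqrt n+n_1$ points per cell in expectation, which is at most $\delta_0n$ in total for large $n$.

Given the cell assignments, the blocks in $E$ are i.i.d. from $\mu_E$. So MATCH costs a further expected fraction at most $\delta_0$. By Markov's inequality, the tester accepts with probability at least $0.9$.

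**Samples from $\nu$ are rejected.** Fix $T\in\mathcal T_m$ with $|\nu(T)-\mu(T)|\ge\delta$, and let $X\sim\nu^n$. In each cell's coordinates, $T$ is determined by the position of $x$ relative to at most $m$ hyperplanes $\langle w_l,x\rangle=t_l$, with $|w_l|=1$.

Consider a faithful group. After the map (1), its two empirical laws are within Prokhorov distance $2\rho$. By Strassen's theorem, they can be coupled to lie within distance $2\rho$, except with probability $2\rho$. On a close pair, $T$ can differ only if the point from $X'$ is within $2\rho$ of the threshold in some coordinate $l$. There are two cases.

- If $s_l>\tau$, coordinate $l$ has variance 1 under $Q'$. By faithfulness and (F1), the fraction of such points is at most $\rho+6\rho$.
- If $s_l=\tau$, every such point is within $\tau$ of hyperplane $l$.

Let $f$ be the fraction of $X'$ that lies in a regular cell and within $\tau$ of one of the hyperplanes, in that cell's coordinates. Lemma 4 gives $\mathbb Ef\le2mp=2\delta_0$.

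The two lists lose equally many points. Write $X(T)$ and $X'(T)$ for the empirical means. Adding the contributions of discarded points, unfaithful groups and faithful groups, acceptance implies
$$|X(T)-X'(T)|\le30\delta_0+\rho+(2+7m)\rho+f\le31\delta_0+f.$$
With probability at least $0.95$, we have $f\le3\delta_0$ and both empirical means are within $\delta_0$ of their expectations. Acceptance would then give $|\nu(T)-\mu(T)|\le36\delta_0<\delta$. So the tester accepts with probability at most $0.06$.

**From the tester to a test.** Choose $i$ uniformly from $\{1,\dots,n\}$. Fill the positions before $i$ with draws from $\nu$, and those after $i$ with draws from $\mu$. Fix all the tester's randomness, including its samples. Let $\psi(x)=1$ if the tester rejects when $x$ is placed at position $i$.

The hybrid differences telescope, so $\mathbb E[\nu(\psi)-\mu(\psi)]\ge3/(4n)$. This advantage never exceeds 1. It is therefore at least $1/(2n)$ with probability at least $1/(4n)$.

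Draw $O(n\log(1/\zeta))$ independent copies of $\psi$, estimate their advantages within $1/(8n)$, and keep the best. Its advantage is at least $1/(4n)$, which is inverse polynomial and does not depend on $\zeta$. ∎

### A.6 Proof of Theorem 2

**The calls are valid.** Whenever step 2 is reached, $W\ge\delta$. Choose a class with probabilities proportional to $1/\alpha$ and $1/\beta$, draw an example, and accept it with probability $\sigma(-H)$ or $\sigma(H)$ respectively. The acceptance probability is $W/M$, so all weighted estimates have polynomial cost.

The candidates in step 2 include $\pm1$, because $H$ is bounded. If none passes, then
$$|R(S)|\le2gW=\gamma W/4\tag{3}$$
for every threshold test $S$ of $H$, including $S=1$. In particular $\mu(1)\ge W/3\ge\delta/3$. Hence $\bar\mu\le e^LQ$, and Theorem 1 applies.

**Number of rounds.** Let $\varphi(s)=\log(1+e^{-s})$ and
$$\mathcal L(H)=P_+(\varphi(H))/\alpha+P_-(\varphi(-H))/\beta.$$
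We have $\varphi'(s)=-\sigma(-s)$ and $\varphi''(s+t)\le e^{|t|}\sigma(-s)$. So for $|t|\le1/2$,
$$\varphi(s+t)\le\varphi(s)-\sigma(-s)\,t+\sigma(-s)\,t^2.$$
A passing $\psi$ has $R(\psi)\ge gW$. Adding $g\psi/2$ therefore lowers $\mathcal L$ by at least $g^2W/4$. Clipping raises it by at most $Me^{-B}\le g^2W/8$.

For $|s|\le B$, we have $\sigma(-s)\le\varphi(s)\le2(B+1)\sigma(-s)$. Hence $W\le\mathcal L\le2(B+1)W$, and each round multiplies $\mathcal L$ by at most $1-g^2/(16(B+1))$.

Initially $\mathcal L\le M$, and an update requires $\mathcal L\ge\delta$. There are thus $O(Bg^{-2}\log(M/\delta))$ rounds. This gives the running time, and a union bound gives the success probability.

**The residual at termination.** We claim that
$$|R(S-T)|\le\epsilon\tag{4}$$
for all $T\in\mathcal C$ and all threshold tests $S$ of $H$. If the algorithm stops in step 1, this follows from $W\le2\delta$.

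Suppose it stops in step 3. Every test $f$ satisfies
$$\Big|\frac{R(f)}W-\frac{\bar\nu(f)-\bar\mu(f)}2\Big|\le\frac{|R(1)|}W\le\frac\gamma4.$$
Since $\psi$ did not pass, $R(\psi)/W<\gamma/4$, so $\bar\nu(\psi)-\bar\mu(\psi)<\gamma$. By Theorem 1, $|\bar\nu(T)-\bar\mu(T)|<\delta$ on $\mathcal T_m$. It follows that $|R(T)|\le\delta W$ on $\mathcal T_m$, and $|R(T)|\le2\delta W$ on $\mathcal C$.

Let $T_0\in\mathcal C$ have FPR $\le\beta$ and TPR $\ge1-\alpha$. Then $\mu(T_0)\le1$ and $\nu(1-T_0)\le1$. Therefore
$$W-4\le W-2\mu(T_0)-2\nu(1-T_0)=R(2T_0-1)\le5\delta W,$$
so $W\le5$. Together with (3), this gives $|R(S-T)|\le3\delta W\le\epsilon$, which proves (4).

**Comparing ROC curves.** Let $\Pi=P_+/\alpha+P_-/\beta$. Direct substitution gives
$$P_+/\alpha=\sigma(H)\Pi+R,\qquad P_-/\beta=\sigma(-H)\Pi-R.$$
Fix $T\in\mathcal C$. If $P_-(T)+\epsilon\beta\ge1$, there is nothing to prove. Otherwise choose a threshold test $S$ of $H$, with finite threshold $t$, such that $P_-(S)=P_-(T)+\epsilon\beta$. By (4),
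$$\Pi\big(\sigma(-H)(S-T)\big)=\epsilon+R(S-T)\ge0.$$
The function $\sigma(H)-e^t\sigma(-H)$ has the sign of $H-t$, so its product with $S-T$ is non-negative everywhere. Consequently $\Pi(\sigma(H)(S-T))\ge0$, and
$$P_+(S-T)/\alpha\ge R(S-T)\ge-\epsilon.\qquad∎$$

### A.7 Proof of Theorem 3

Run GOPA with accuracy $\epsilon'=\min(\epsilon,1)/3$, and with $m$ large enough for both network classes below.

Let $\chi:(0,\beta)\to[0,1]$ be measurable, with
$$\chi(u)\le\sup\{P_+(T):T\in\mathcal C,\ P_-(T)\le u\}.$$
If $\chi(u)>1-\alpha$, the condition of Theorem 2 holds, and $\mathrm{ROC}_H(u+\epsilon'\beta)\ge\chi(u)-\epsilon'\alpha$. So for every $u$,
$$\big(\mathrm{ROC}_H(u+\epsilon'\beta)-1+\alpha\big)_+\ge\big(\chi(u)-1+\alpha\big)_+-\epsilon'\alpha.$$
Integrating over $u\le(1-\epsilon')\beta$ yields
$$\mathrm{pAUC}(H)\ge\frac1{\alpha\beta}\int_0^\beta\big(\chi(u)-1+\alpha\big)_+du-2\epsilon'.\tag{5}$$

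**ReLU networks.** Order the hidden units of $h\in\mathcal R_r$ topologically. Given the activation pattern of the earlier units, the next pre-activation is affine in $x$. Given the full pattern, the output is affine.

Thus $\{h>t\}$ and $\{h\ge t\}$ are each determined by fewer than $2^{r+1}$ halfspaces. For $m\ge2^{r+1}$, every threshold test of $h$ lies in $\mathcal C$. Taking $\chi=\mathrm{ROC}_h$ in (5) proves the first inequality.

**Sigmoid networks.** Let $h\in\mathcal S_{D,A}$. We approximate it by sampling, as in Maurey's argument.

A first-layer unit $u$ equals $\mathbb E\,\mathbb I(u(x)>Z)$ for $Z$ uniform on $[0,1]$, and each such indicator defines a halfspace. Averaging $n$ copies has expected error at most $n^{-1/2}$ at every $x$.

For a later unit, sample $n$ inputs with probabilities proportional to their absolute weights. Form the unbiased estimate of the weighted sum, and approximate the sampled inputs recursively. An error bound $e$ at one layer becomes $A(e+n^{-1/2})$ at the next.

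This gives a random function $\tilde h$ of at most $n^D$ halfspaces. As $n\to\infty$, $\sup_x\mathbb E|\tilde h(x)-h(x)|\to0$, uniformly over $\mathcal S_{D,A}$ and over $d$.

Choose $\kappa>0$ with $\ell(\kappa)\ge1-\epsilon'$. Choose $n$ so that the approximation error is at most $\delta\kappa/2$, where $\delta=\epsilon'/25$, and take $m\ge n^D$. For any $t$, the test $x\mapsto\Pr(\tilde h(x)>t+\kappa/2)$ is at most $\delta$ on $\{h\le t\}$, and at least $1-\delta$ on $\{h\ge t+\kappa\}$. So $\mathcal C$ contains a test equal to 0 on the first set and 1 on the second.

Let $t_u$ be the upper $u$-quantile of the negative scores. We may then take $\chi(u)=P_+(h\ge t_u+\kappa)$ in (5). The normalized integral equals $\Pr(U-V\ge\kappa)$. Since $F_\ell(h)\ge\ell(\kappa)\Pr(U-V<\kappa)$ and $\ell(\kappa)\le1$,
$$\Pr(U-V\ge\kappa)\ge\ell(\kappa)-F_\ell(h)\ge1-\epsilon'-F_\ell(h).$$
With (5), this proves the second inequality. ∎

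### A.8 Proof of Corollary 1

Assume $\epsilon<1$. Let $Q$ be the marginal and let $\pi_\pm$ be the class probabilities. By estimating them, we either find a constant classifier with error at most $2\eta$, or establish that $\pi_\pm\ge\eta$. In the latter case Assumption 1 holds with $\Gamma=1/\eta$.

Run GOPA for all pairs $\alpha,\beta$ of powers of $1/2$ in $[\eta,1]$. Fix $T\in\mathcal T_m$ with $\operatorname{err}(T)\le\mathrm{OPT}+\eta$. Consider the smallest grid values with $\alpha\ge1-P_+(T)$ and $\beta\ge P_-(T)$. They satisfy
$$\pi_+\alpha+\pi_-\beta\le2(\operatorname{err}(T)+\eta).$$
The threshold test constructed in A.6 for this run has error at most $\operatorname{err}(T)+2\epsilon(\operatorname{err}(T)+\eta)$. It is an average of two deterministic threshold classifiers, so one of them does at least as well.

A validation sample of polynomial size selects among all runs and thresholds, with additional error at most $\eta$. The final error is at most $(1+2\epsilon)\mathrm{OPT}+6\eta$. Rescaling $\epsilon$ and $\eta$ completes the proof. ∎
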